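\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Agnostic Learning of Generalized Low-Rank Models:\\
A Greedy Algorithm for Every Doubling Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized low-rank model fits a low-rank matrix to partially observed data under a loss of the user's choice. We determine the even convex losses $\rho$ for which this can be done with small relative error on arbitrary data. Suppose that $\rho(2t)=O(\rho(t))$, as for the absolute, Huber and all $\ell_p$ losses. Then, for any $n\times n$ matrix, a greedy algorithm reads $\widetilde O(n)\cdot\mathrm{poly}(\mu r/\eps)$ random entries and runs in time of the same order. Its output has rank independent of $n$, and its loss on the whole matrix is within a factor $1+\eps$ of that of the best $\mu$-incoherent rank-$r$ matrix, up to an additive term whose cost is only polylogarithmic. For every other even convex loss, any constant factor requires $\Omega(n^2)$ entries, already at rank one. The algorithm also handles asymmetric, entry-dependent and random losses. Under a growth condition it converges at a linear rate, without smoothness or strong convexity.
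\end{abstract}

\section{Introduction}

Low-rank matrices are a standard tool for predicting missing ratings, links and measurements. The loss used to fit them depends on the data. The absolute and Huber losses resist outliers, the quantile loss gives prediction intervals, and the hinge and logistic losses suit binary entries. The resulting family is known as generalized low-rank models \cite{udell}.

The theory is most developed for the square loss. An incoherent matrix of exactly low rank can be recovered from a nearly minimal number of random entries, by convex programming \cite{cr,yan} or by fast iterative methods \cite{cai}. If the data are an arbitrary perturbation of such a matrix, the algorithm of Kelner et al.\ \cite{kelner} has Frobenius error about $r^{1.5}$ times the size of the perturbation, where $r$ is the rank.

For other losses, the known guarantees are of a different kind. Norm-constrained estimators need no model for the data, but their error is additive. It is proportional to the size of the low-rank matrix and decays only polynomially with the number of samples \cite{srebro}. Such a bound says little when the low-rank model fits well. Sharper results rest on assumptions about the noise, such as a margin condition \cite{alquier,elsener} or sparsity \cite{clmw,cgj}.

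Greedy methods, which add one rank-one matrix at a time, are attractive because each step is cheap \cite{geco,wang}. Yao and Kwok \cite{yao} proposed greedy low-rank learning (GLRL) as a fast method for all convex losses, smooth or not. Their rates concern the loss on the observed entries, and are sublinear in the nonsmooth case. This leaves the underlying question open. \emph{For which losses can a fast algorithm, given few entries of an arbitrary matrix, predict almost as well as the best low-rank model?}

We study the question in the following setting. A sample is a triple $(i,j,\ell)$. The position $(i,j)$ is uniform in $[m]\times[n]$, and $\ell:\R\to[0,\infty)$ is a convex function whose distribution may depend on $(i,j)$ in any way. Samples are independent. The goal is to minimize the risk
\[
f(X)=\E\,\ell(X_{ij}),
\]
which we assume to be finite. The basic example is $\ell(x)=\rho(x-O_{ij})$ for a fixed, arbitrary matrix $O$. Then $f(X)$ is the average loss over all entries, observed or not. We compete with the class $\cM$ of matrices $M$ that have rank at most $r$, entries in $[-R,R]$, and a compact SVD $M=U\Sigma V^\top$ with
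\[
\|U_{i,:}\|^2\le \mu r/m,\qquad \|V_{j,:}\|^2\le \mu r/n\qquad\text{for all } i,j .
\]
This is the usual incoherence condition \cite{cr}, with $\mu\ge1$. Without some such condition, a matrix with one nonzero entry defeats every algorithm.

Our main result is a greedy algorithm that, for every even convex $\rho$ with $\rho(0)=0$ and $\rho(2t)=O(\rho(t))$, achieves
\begin{equation}\label{eq:goal}
\E f(X)\le(1+\eps)\min_{M\in\cM}f(M)+\delta\rho(R).
\end{equation}
The rank of $X$ is polynomial in $\mu r\log(1/\delta)/\eps$. The number of samples and the running time are at most $n\log^2n$ times such a polynomial, where $n\ge m$. The doubling condition cannot be weakened: when it fails, a constant fraction of the matrix must be read (Theorem~\ref{thm:dichotomy}). Apart from the square loss, we know of no earlier relative-error guarantee for arbitrary data from a vanishing fraction of uniformly sampled entries.

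The bound \eqref{eq:goal} follows from a more general inequality (Theorem~\ref{thm:round}), which also covers all Lipschitz and all smooth convex losses. It says that the excess risk after one iteration is controlled by the \emph{distance from the previous iterate to $M$}, and not by the size of $M$. Our polynomials have large degree, and the results are theoretical. For Lipschitz losses we also give a slower estimator whose sample size is only quadratic in $\mu r/\eps$, up to logarithms.

\medskip\noindent\textbf{Notation}:
We assume $m\le n$ and $n\ge2$. The Euclidean and spectral norms are both written $\|\cdot\|$, while $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the Frobenius, nuclear and largest-entry norms. We write $\avg$ for a uniform average, $[a]_+=\max(a,0)$, and $E_{ij}$ for the matrix with a single one at $(i,j)$. The risk conditional on the sample lying in row $i$ is $f_i$, so $f=\avg_i f_i$. Constants $C,c,C_0,C_1$ and those in $O(\cdot)$ depend only on the parameters $p$ and $\kappa$ of the loss, defined below, and $C$ may change from line to line. We count exact arithmetic operations. Evaluating a loss or a gauge takes unit time, and an $s\times s$ SVD takes $\mathrm{poly}(s)$ time.

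\section{Review: Greedy Pursuit at a Known Scale}\label{sec:review}

A step of GLRL computes leading singular vectors of a (sub)gradient and adds the corresponding low-rank matrix to the estimate. Steps of this type solve \emph{bounded} problems to a fixed additive accuracy. We record the version that we need. It combines the Frank--Wolfe method over semidefinite matrices \cite{hazan,jaggi} with smoothing and a max-norm constraint \cite{srebro}, and we do not regard it as new.

In this section a sample is $(i,j,\psi)$, where $\psi$ is convex and $1$-Lipschitz on $[-1,1]$. We minimize $\Psi(H)=\E\,\psi(H_{ij})$ over the max-norm ball
\[
\cB_{\max}=\{H: H_{ij}=\ip{x_i}{y_j}\text{ for some vectors with }\|x_i\|,\|y_j\|\le1\}.
\]
Extend $\psi$ to $\R$ with slope $-1$ on the left and $+1$ on the right, which keeps it convex and $1$-Lipschitz. Let $\chi(a)=[a-1]_+/2$, which will penalize long vectors. For a function $h$ and a width $\omega$, let $\tilde h(u)$ be the average of $h$ over $[u-\omega,u+\omega]$. Its derivative is $(h(u+\omega)-h(u-\omega))/(2\omega)$. Algorithm~\ref{alg:pursuit} gives the procedure, for accuracy $\xi$ and failure probability $\zeta$.

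\begin{algorithm}[ht]
\caption{Greedy pursuit over $\cB_{\max}$.}\label{alg:pursuit}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\omega=\xi/20$, $\gamma=\omega^6$, $N_0=\lceil C\omega^{-2}n\log(n/(\omega\zeta))\rceil$, and empty vectors $x_i,y_j$;
\FOR{$\lceil\gamma^{-1}\log(1/\omega)\rceil$ steps}
\STATE draw $N_0$ samples, and let $\hat G$ be the sample mean of $\frac12\sqrt{mn}\,\tilde\psi'(\ip{x_i}{y_j})E_{ij}$;
\STATE $\hat S=\begin{pmatrix}\diag(\tilde\chi'(\|x_i\|^2))&\hat G\\ \hat G^\top&\diag(\tilde\chi'(\|y_j\|^2))\end{pmatrix}$;
\STATE by the power method, find a unit $q$ with $q^\top\hat Sq\le\eig_{\min}(\hat S)+\omega$; if $q^\top\hat Sq>0$, set $q=0$;
\STATE write $\sqrt2\,q=(u/\sqrt m,\,v/\sqrt n)$, and zero the entries of $u,v$ larger than $1/\omega$ in magnitude;
\STATE $x_i\leftarrow(\sqrt{1-\gamma}\,x_i,\sqrt\gamma\,u_i)$ and $y_j\leftarrow(\sqrt{1-\gamma}\,y_j,\sqrt\gamma\,v_j)$ for all $i,j$;
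\ENDFOR
\RETURN the factors $x_i/\max(1,\|x_i\|)$ and $y_j/\max(1,\|y_j\|)$.
\end{algorithmic}
\end{algorithm}

We also need the same problem on a single row. Here vectors $z_1,\dots,z_n$ in the unit ball of $\R^s$ are given, all samples come from the row, and the feasible set is
\[
\cB_{\rm row}=\{(\ip{c}{z_j})_{j\le n}:\|c\|\le1\}.
\]
The set $\cB_{\rm col}$ is defined in the same way from vectors $w_1,\dots,w_m$. All three sets are convex, contain $0$, and have entries in $[-1,1]$. All proofs are in the appendix.

\begin{proposition}\label{pr:bounded}
Let $\xi,\zeta\in(0,1/2]$. With probability at least $1-\zeta$, Algorithm~\ref{alg:pursuit} returns $H\in\cB_{\max}$ with $\Psi(H)\le\inf_{\cB_{\max}}\Psi+\xi$. The rank of $H$ is $\xi^{-O(1)}$. The algorithm uses $\xi^{-O(1)}n\log(n/\zeta)$ samples and $\xi^{-O(1)}n\log^2(n/\zeta)$ time. The same accuracy and confidence are attained over $\cB_{\rm row}$ or $\cB_{\rm col}$ with $(s/\xi)^{O(1)}\log(1/\zeta)$ samples and time.
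\end{proposition}

It is natural to restart this procedure at smaller and smaller scales. There are two obstacles. First, the max norm of the remaining error depends on the rank of the current estimate, so the rank blows up from one restart to the next. Second, an error that is small on average may be concentrated on a few rows and columns, where no bounded correction can reach it.

\section{Low-Rank Matrix Learning with General Convex Losses}\label{sec:general}

In this section we remove both obstacles. We assume only an approximate triangle inequality.

\begin{definition}
A \emph{gauge} of order $p\ge1$ is an even convex function $\phi:\R\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\phi(bt)\le b^p\phi(t)$ for all $b\ge1$. We write $\Phi(X)=\avg_{ij}\phi(X_{ij})$.
\end{definition}

\begin{definition}\label{def:regular}
Let $\phi$ be a gauge and $\theta\in[0,1]$. The losses are \emph{$(\phi,\theta)$-regular} if, almost surely,
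\[
\ell(x+t)\le(1+\theta)\ell(x)+\phi(t)\qquad\text{for all }x,t\in\R.
\]
\end{definition}

There are three main examples.
\begin{enumerate}
\item $1$-Lipschitz losses, such as the absolute, quantile, hinge and logistic losses, are $(|t|,0)$-regular.
\item Losses with an $L$-Lipschitz derivative are $(Lt^2,1)$-regular, because $\ell'(x)^2\le2L\ell(x)$.
\item Call the losses \emph{$\kappa$-comparable} to a gauge $\rho$ if each $\ell$ has a center $o\in\R$ with
\[
\rho(x-o)\le\ell(x)\le\kappa\rho(x-o)\qquad\text{for all }x .
\]
This covers the $\ell_p$, Huber, quantile and expectile losses, also with entry-dependent weights in a bounded positive range. Such losses are $(\rho(2^{p-1}\kappa t),1)$-regular, as shown in the proof of Corollary~\ref{cor:relative}.
\end{enumerate}

\subsection{Proposed Algorithm}

Fix $\eps,\delta\in(0,1/2]$. For a small constant $c$ and large constants $C_0$ and $A$, set
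\[
s=\Big\lceil A\mu r\log\frac{2\mu r}{\eps\delta}\Big\rceil,\qquad
\lambda_1=c\,\eps\, s^{-2p},\qquad \lambda_2=\lambda_1^{2p+1},\qquad\lambda_3=\lambda_2^{2p+1}.
\]
The set of scales is $\cT=\{\tau_{\min},2\tau_{\min},4\tau_{\min},\dots,\tau_{\max}\}$, where $\tau_{\min}=\delta R$ and $\tau_{\max}$ is the first term that is at least $C_0sR/\lambda_3$. Each iteration is allowed a failure probability of $\zeta=\frac12\eps\delta\,(R/(5\tau_{\max}))^p$.

\paragraph{Scale search.}
The size of the best correction to an estimate $X$ is unknown, and differs from row to row. Algorithm~\ref{alg:search} tries every scale $\tau$. It ignores samples whose loss is too large to be affected at that scale, which leaves a bounded Lipschitz problem. It then selects a scale by validation, with a penalty on large scales.

\begin{algorithm}[ht]
\caption{$\mathrm{Search}(X,\cB,\lambda)$, for $\cB\in\{\cB_{\rm row},\cB_{\rm col},\cB_{\max}\}$ and $\lambda\in(0,1]$.}\label{alg:search}
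\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\xi=\lambda^{p+1}/4$;
\FOR{$\tau\in\cT$}
\STATE let $G_\tau=4\lambda^{-p}\phi(\tau)$, and turn each sample $(i,j,\ell)$ into $(i,j,\psi)$, where
\[
\psi(u)=\begin{cases}\big(\ell(X_{ij}+\tau u)-\ell(X_{ij})\big)/G_\tau&\text{if }\theta\ell(X_{ij})\le\phi(\tau/\lambda),\\0&\text{otherwise;}\end{cases}
\]
\STATE by Proposition~\ref{pr:bounded}, find $H_\tau\in\cB$ minimizing $\Psi_\tau(H)=\E\psi(H_{ij})$ to within $\xi$;
\STATE from fresh samples, compute an estimate $\hat\Psi_\tau$ of $\Psi_\tau(H_\tau)$ to within $\xi$;
\ENDFOR
\RETURN $\hat H=\hat\tau H_{\hat\tau}$, where $\hat\tau$ minimizes $G_\tau\hat\Psi_\tau+2\lambda\phi(\tau)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Skeleton.}
The data are sparsely observed, but every entry of the current estimate is available. We can therefore rebuild the estimate from $s$ of its own rows and columns. For a matrix $B=\sum_l\sigma_lu_lv_l^\top$ with singular values $\sigma_1\ge\sigma_2\ge\dots>0$, define
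\[
\mathrm{Solve}(B,b)=\sum_{l\le L}\sigma_l^{-1}\ip{u_l}{b}\,v_l,
\]
where $L\le\rank(B)$ is the largest index for which this vector has norm at most $1$. The truncation point depends on $b$, so each row and each column gets its own.

An iteration consists of one skeleton step, one refit of the rows, one refit of the columns, and one greedy pursuit. We call the resulting method, Algorithm~\ref{alg:main}, \emph{skeleton pursuit}. Every call to Search uses fresh samples.

\begin{algorithm}[ht]
\caption{Skeleton pursuit.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $X_0=0$;
\FOR{$t=1,\dots,T$}
\STATE draw lists $I$ of $s$ rows and $J$ of $s$ columns, independently and uniformly with replacement;
\STATE let $Z$ be $X_{t-1}$ with entries clipped to $[-R,R]$, and let $K=Z_{I,J}$;
\STATE $w_i=\mathrm{Solve}(K^\top,Z_{i,J}^\top)$, \ $z_j=\mathrm{Solve}(K,Z_{I,j})$, \ and $X^{(1)}_{ij}=w_i^\top Kz_j$;
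\STATE obtain $X^{(2)}$ by adding to each row of $X^{(1)}$ the output of $\mathrm{Search}(X^{(1)},\cB_{\rm row},\lambda_1)$ on that row;
\STATE obtain $X^{(3)}$ by adding to each column of $X^{(2)}$ the output of $\mathrm{Search}(X^{(2)},\cB_{\rm col},\lambda_2)$ on that column;
\STATE $X_t=X^{(3)}+\mathrm{Search}(X^{(3)},\cB_{\max},\lambda_3)$;
\ENDFOR
\RETURN $X_T$, in factored form.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

We assume throughout that the losses are $(\phi,\theta)$-regular. The first Proposition says that Search competes with every correction, and pays in proportion to the size of that correction.

\begin{proposition}\label{pr:search}
Let $g(H)$ be the risk of $X+H$ on the row, column or whole matrix on which Search is run. If steps 4 and 5 of Algorithm~\ref{alg:search} succeed at all scales, then for all $\tau\in[\tau_{\min},\tau_{\max}]$ and $H\in\tau\cB$,
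\[
g(\hat H)+\lambda\phi(\hat\tau)\le(1+8\lambda\theta)\,g(H)+2^{p+3}\lambda\phi(\tau).
\]
\end{proposition}

Next we describe the error left by the skeleton. The vectors $w_i,z_j$ below are those of step~5.

\begin{definition}\label{def:reach}
Let $a\in\R_+^m$ and $b\in\R_+^n$. A matrix $Y$ is \emph{$(a,b)$-reachable} from $X$ if
\[
Y_{ij}-X_{ij}=\ip{c_i}{z_j}+\ip{w_i}{d_j}+\ip{x_i}{y_j}
\]
for some vectors with $\|c_i\|,\|x_i\|^2\le a_i$ and $\|d_j\|,\|y_j\|^2\le b_j$. We write $\Delta(a,b)=\avg_i\phi(a_i)+\avg_j\phi(b_j)$.
\end{definition}

\begin{proposition}\label{pr:skeleton}
Fix $X_{t-1}$ and $M\in\cM$. There are vectors $a,b$, determined by $I$ and $J$, with entries in $[\tau_{\min},20sR]$ and
\[
\E\,\Delta(a,b)\le2(10s^2)^p\,\Phi(X_{t-1}-M)+2\delta\phi(R),
\]
such that $M$ is $(a,b)$-reachable from $X^{(1)}$ with probability at least $1-2re^{-s/(8\mu r)}$.
\end{proposition}

The square in $\|x_i\|^2\le a_i$ is the key point. The only term with two unknown factors has size at most $\sqrt{a_ib_j}$, which is negligible next to $a_i$ in a row with an unusually large error. Such a row can therefore be repaired alone, by convex regression on the known vectors $z_j$. The next Proposition shows that afterwards a single bound $h$ serves for all rows.

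\begin{proposition}\label{pr:refit}
Let $Y$ be $(a,b)$-reachable from $X$, with $\Delta(a,b)\le\Delta$ and all $a_i\in[\tau_{\min},\tau_{\max}]$. Let $X'$ result from successful calls to $\mathrm{Search}(X,\cB_{\rm row},\lambda)$ on all rows. Then there are $h>0$ and a matrix $Y'$ that is $(h\mathbf 1,b)$-reachable from $X'$, with
\[
\phi(h)\le C\lambda^{-2p}\Delta,\qquad f(Y')\le(1+C\lambda\theta)f(Y)+C\lambda\Delta .
\]
The same holds with rows and columns exchanged.
\end{proposition}

After both refits, the correction that remains has bounded max norm, and greedy pursuit can find it. This gives our central inequality.

\begin{theorem}\label{thm:round}
For every $M\in\cM$ and $t\ge1$, the iterates of Algorithm~\ref{alg:main} satisfy
\[
\E\Big[\,[f(X_t)-f(M)]_+\;\Big|\;X_{t-1}\Big]\le\eps\,\Phi(X_{t-1}-M)+\eps\,\theta f(M)+\delta\phi(R).
\]
\end{theorem}

For $t=1$ this is an additive bound of the classical kind. It improves with each iteration whenever a small risk forces closeness to $M$, in the sense that for some $\alpha\in(0,1]$ and $\nu\ge0$,
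\begin{equation}\label{eq:growth}
f(X)-f(M)\ge\alpha\,\Phi(X-M)-\nu\qquad\text{for all }X .
\end{equation}

\begin{theorem}\label{thm:linear}
Let $M\in\cM$ satisfy \eqref{eq:growth}, and run Algorithm~\ref{alg:main} with $\eps\alpha/2$ in place of $\eps$. Then
\[
\E[f(X_T)-f(M)]_+\le\eps\big(\nu+\theta f(M)\big)+(2^{-T}+2\delta)\phi(R).
\]
\end{theorem}

For comparable losses, \eqref{eq:growth} holds with $\nu=2f(M)$ whatever the data are. This yields \eqref{eq:goal}. From now on, let
\[
\Lambda=\mu r\log(2/\delta)/\eps .
\]

\begin{corollary}\label{cor:relative}
Let the losses be $\kappa$-comparable to a gauge $\rho$ of order $p$. With $\Lambda^{O(1)}n\log n$ samples and in time $\Lambda^{O(1)}n\log^2n$, skeleton pursuit returns a matrix $X$ of rank $\Lambda^{O(1)}$ such that, for every $M\in\cM$,
\[
\E[f(X)-f(M)]_+\le\eps f(M)+\delta\rho(R).
\]
\end{corollary}

Since the positive part is bounded, Markov's inequality also gives bounds in probability.

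For Lipschitz losses $\theta=0$, so Theorem~\ref{thm:linear} is useful even when $f(M)$ is huge. For example, suppose that a sample at $(i,j)$ reveals $M_{ij}$ with an unknown probability $\pi_{ij}$, reveals an arbitrary integrable outlier with probability at most $\pi_{ij}-\alpha$, and otherwise reveals nothing ($\ell=0$). Under the absolute loss, the triangle inequality gives \eqref{eq:growth} with $\nu=0$. The expected mean absolute error of $X_T$ is then at most $(2^{-T}+2\delta)R/\alpha$.

\subsection{Per-Iteration Time Complexity}\label{sec:time}

The quantities $s$, $1/\lambda_3$, $|\cT|$ and $\log(1/\zeta)$ are all $\Lambda^{O(1)}$. The matrix $X^{(2)}$ has rank at most $s$, the column refit adds at most $s$, and the pursuit adds $\Lambda^{O(1)}$. Hence every iterate has rank $\Lambda^{O(1)}$, independently of $t$, $m$ and $n$.

Steps 3--5 read only $s(m+n)$ entries of $X_{t-1}$ and take $\Lambda^{O(1)}n$ time. We run each of the $m+n+1$ calls to Search with failure probability $\zeta/(12n)$. By Proposition~\ref{pr:bounded} and Hoeffding's inequality, a call on one row or column takes $N_1=\Lambda^{O(1)}\log n$ samples and time. By a Chernoff bound, $O(n(N_1+\log(n/\zeta)))$ samples provide enough for all rows and columns, except with probability $\zeta/4$. A row or column that is short of samples is left unchanged. Step 8 takes $\Lambda^{O(1)}n\log n$ samples and $\Lambda^{O(1)}n\log^2n$ time, and these bounds also hold for the whole iteration. All calls in an iteration succeed with probability at least $1-\zeta/2$.

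\subsection{Discussion}

Greedy and local search methods can compete with the best rank-$r$ matrix when the objective is smooth and has restricted strong convexity \cite{geco,axiotis}. A sum over observed entries does not have the latter property, since it is constant along a rank-one direction $E_{ij}$ whenever $(i,j)$ is unobserved. Randomness of the observations is also important, as worst-case patterns lead to hard problems even with extra rank \cite{hardt,chawin}.

The closest algorithm is that of Kelner et al.\ \cite{kelner} for the square loss. It alternates progress on most rows and columns with a repair of the others by regression on representative rows and columns, and we owe this outline to them. They use far fewer samples than we do, about $nr^{2+o(1)}$, and lose a factor $r^{1.5+o(1)}$ in the error. Two things let us reach $1+\eps$ for general losses. The decomposition in Proposition~\ref{pr:skeleton} does not refer to the loss at all. In addition, the skeleton's polynomial loss of accuracy enters only through a term that is later multiplied by $\lambda_1$.

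For a fully observed matrix, Song, Woodruff and Zhong \cite{swz} studied which entrywise losses admit column subset selection, and identified an approximate triangle inequality as a key condition. Their polynomial-time approximation factors, and those of later work \cite{mw,wy}, grow polynomially with $r$. Approximation schemes for $\ell_p$ losses \cite{ban,mw,abh} treat the rank as a constant, or take time exponential in it. These algorithms need no incoherence, but they read the whole matrix.

Skeleton decompositions are classical \cite{gtz}, and were combined with uniform sampling in \cite{chiu}. Discarding residuals that are too large to matter is a device from active regression \cite{musco}.

\section{Low-Rank Matrix Learning with Lipschitz Losses}\label{sec:lip}

The degree of the polynomials in Section~\ref{sec:general} is large even for $p=1$. In this section the losses are $1$-Lipschitz and $\phi(t)=|t|$. We show that a much smaller sample suffices if one gives up nearly linear time.

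\subsection{Proposed Algorithm}

Let $\hat f$ be the empirical risk on $N$ samples, and let $\lambda=\eps\alpha/(\mu r)$. Compute
\begin{equation}\label{eq:convex}
\hat X\in\arg\min_X\ \hat f(X)+\lambda\|X\|_*/\sqrt{mn},
\end{equation}
and let $X'$ be the truncated SVD of $\hat X$ with rank at most $2r+\lceil4/\lambda^2\rceil$. For the absolute and quantile losses, \eqref{eq:convex} is a semidefinite program.

\subsection{Convergence}

The estimator \eqref{eq:convex} and the localization argument are standard \cite{alquier,elsener}. We localize in the entrywise $\ell_1$ norm, using the entrywise bound on $UV^\top$ that is familiar from robust PCA \cite{clmw}. No bound on the entries of $M$ is needed.

\begin{theorem}\label{thm:lip}
Let $\eps\le1/4$, and let $M\in\cM$ satisfy \eqref{eq:growth}. If $N\ge C(\mu r/(\eps\alpha))^2\,n\log n\,\log^2(1/\eps)$, then $f(X')\le f(M)+6\eps\nu$ with probability at least $0.9$. In particular, for the absolute loss and an arbitrary matrix $O$, with the same probability,
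\[
\sum_{ij}|X'_{ij}-O_{ij}|\le(1+12\eps)\sum_{ij}|M_{ij}-O_{ij}| .
\]
\end{theorem}

\section{Lower Bounds}

We now show that the class of losses in Corollary~\ref{cor:relative} cannot be enlarged. Call $\rho$ \emph{doubling} if there is a constant $K_0$ with $\rho(2t)\le K_0\rho(t)$ for all $t$.

\begin{theorem}\label{thm:dichotomy}
Let $\rho\not\equiv0$ be even and convex with $\rho(0)=0$. For an $n\times n$ matrix $O$, let $f(X)=\avg_{ij}\rho(X_{ij}-O_{ij})$.
\begin{enumerate}
\item If $\rho$ is doubling, then for every $O$ and $M\in\cM$, skeleton pursuit achieves $f(X)\le(1+\eps)f(M)+\delta\rho(R)$ with probability at least $0.9$. It uses $\Lambda^{O(1)}n\log n$ random entries and $\Lambda^{O(1)}n\log^2n$ time, where the exponents depend only on $K_0$.
\item If $\rho$ is not doubling, then for all $n$ and $B\ge1$ there is $R>0$ with the following property. For every algorithm that reads at most $n^2/2$ entries, even adaptively, there are $O$ and $M\in\cM$ with $r=\mu=1$ such that $f(X)>B(f(M)+\rho(R))$ with probability at least $1/4$.
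\end{enumerate}
\end{theorem}

Among doubling losses, the degree of the polynomial must grow with $p$. The argument adapts a lower bound for active regression \cite{musco}.

\begin{proposition}\label{pr:exponent}
Let $p>1$, $m=n$ and $r=\mu=R=1$, and let $\eps$ be sufficiently small. An algorithm that guarantees $\E f(X)\le(1+\eps)\min_{\cM}f+\eps^p$ for all losses $|x-o|^p$ with random centers $o$ needs $\Omega(n\eps^{1-p})$ samples.
\end{proposition}

\section{Conclusion}

An even convex loss admits relative-error low-rank learning from few random entries exactly when it is doubling, and in that case one greedy algorithm does it in nearly linear time. The same algorithm has a linear rate for nonsmooth losses under a growth condition. Its output has rank larger than $r$, and we have not optimized the polynomials or run experiments. The best possible dependence on $\mu r$ and $\eps$ for general losses remains open.

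\appendix

\section*{Tools}

We use the following published results.
\begin{itemize}
\item \emph{Matrix Chernoff} \cite{tropp}. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$, whose expectation is $b$ times the identity. Its least eigenvalue is below $b/2$ with probability at most $de^{-b/(8L)}$.
\item \emph{Matrix Bernstein} \cite{tropp}. Let $Q$ be a random $d_1\times d_2$ matrix with $\|Q\|$, $\|\E QQ^\top\|$ and $\|\E Q^\top Q\|$ all at most $L$. If $N\ge L\log((d_1+d_2)/\zeta)$, the mean of $N$ independent copies is within $C\sqrt{L\log((d_1+d_2)/\zeta)/N}$ of $\E Q$ with probability at least $1-\zeta$. The expected distance obeys the same bound with $\zeta=1$.
\item \emph{Power method} \cite{kw}. For a positive semidefinite $d\times d$ matrix of norm at most $4$, $O(\omega^{-1}\log(d/(\omega\zeta)))$ multiplications from a random start give a Rayleigh quotient within $\omega$ of the largest eigenvalue, with probability at least $1-\zeta$.
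\end{itemize}
A gauge satisfies $\phi(\eta t)\le\eta\phi(t)$ for $\eta\in[0,1]$, and $\phi(t+t')\le2^{p-1}(\phi(t)+\phi(t'))$. It maps $[0,\infty)$ increasingly onto itself.

\begin{lemma}\label{lem:perturb}
A $(\phi,\theta)$-regular convex loss satisfies $|\ell(x+t)-\ell(x)|\le\eta\,\big(\theta\ell(x)+\phi(t/\eta)\big)$ for all $\eta\in(0,1]$.
\end{lemma}
\begin{proof}
By convexity, $\ell(x+t)-\ell(x)\le\eta(\ell(x+t/\eta)-\ell(x))$, and Definition~\ref{def:regular} bounds the right side. For the other sign, use $\ell(x)-\ell(x+t)\le\ell(x-t)-\ell(x)$.
\end{proof}

\section*{Proposition~\ref{pr:bounded}}
\begin{proof}
Describe the state by $W=(H,P,Q)$, where $H_{ij}=\ip{x_i}{y_j}$, $P_i=\|x_i\|^2$ and $Q_j=\|y_j\|^2$. Let
\[
F(W)=\E\tilde\psi(H_{ij})+\avg_i\tilde\chi(P_i)+\avg_j\tilde\chi(Q_j).
\]
We have $\psi\le\tilde\psi\le\psi+\omega/2$ and $\chi\le\tilde\chi\le\chi+\omega/4$. The derivatives $\tilde\psi'$ and $\tilde\chi'$ are Lipschitz with constants $1/\omega$ and $1/(2\omega)$. So $F$ is convex, and
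\begin{equation}\label{eq:curv}
F(W+D)\le F(W)+F'(W)[D]+\|D\|_\infty^2/\omega .
\end{equation}
Fix $H^*\in\cB_{\max}$, and let $W^*$ be the state of a factorization with vectors of norm at most $1$. Then $F(W^*)\le\Psi(H^*)+\omega$ and $F(0)-F(W^*)\le1$.

A step replaces $W$ by $(1-\gamma)W+\gamma V$, where $V=(uv^\top,(u_i^2)_i,(v_j^2)_j)$. Let $\Gamma_{ij}=\E[\tilde\psi'(H_{ij})\mid i,j]\in[-1,1]$ and $S=\E\hat S$. The off-diagonal block of $S$ is $\Gamma/(2\sqrt{mn})$, so $\|S\|\le1$. For any $u,v$, and $\bar q=(u/\sqrt m,v/\sqrt n)$,
\begin{equation}\label{eq:lin}
F'(W)[V]=\avg_{ij}\Gamma_{ij}u_iv_j+\avg_i\tilde\chi'(P_i)u_i^2+\avg_j\tilde\chi'(Q_j)v_j^2=\bar q^\top S\bar q .
\end{equation}
The state $W^*$ is a sum of such terms $V$, one for each coordinate of its factors, with total $\sum\|\bar q\|^2\le2$. Hence $F'(W)[W^*]\ge2\min(0,\eig_{\min}(S))$.

Matrix Bernstein with $L=n$ gives $\|\hat S-S\|\le\omega$, and the power method applied to $2\,\mathrm{Id}-\hat S$ implements step~5. Both succeed at all steps with probability at least $1-\zeta$. Before the truncation in step~6, we then have $F'(W)[V]\le2\min(0,\eig_{\min}(S))+6\omega$. The truncation does not increase the last two terms of \eqref{eq:lin}, because $\tilde\chi'\ge0$. Since $\avg u_i^2\le2$, it changes $u$ by at most $2\omega$ in mean absolute value, and likewise $v$. So it changes the first term by at most $2\cdot2\omega\cdot\sqrt2\le6\omega$. Therefore
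\[
F'(W)[V-W]\le F'(W)[W^*-W]+12\omega\le F(W^*)-F(W)+12\omega .
\]
After truncation, $V$ and all states have entries at most $\omega^{-2}$ in magnitude. By \eqref{eq:curv}, the gap $e=F(W)-F(W^*)$ becomes at most
\[
(1-\gamma)e+12\gamma\omega+4\gamma^2\omega^{-5}=(1-\gamma)e+16\gamma\omega .
\]
The final gap is thus at most $17\omega$.

Let $\bar P_i=\max(1,P_i)$ and $\bar Q_j=\max(1,Q_j)$. The final normalization changes $H_{ij}$ by at most $(\bar P_i\bar Q_j)^{1/2}-1\le\chi(P_i)+\chi(Q_j)$. So the output has $\Psi\le F(W)\le\Psi(H^*)+18\omega\le\Psi(H^*)+\xi$. The rank is at most the number of steps. The matrix $\hat S$ has $O(N_0)$ nonzero entries, which gives the time bound.

For $\cB_{\rm row}$, use $F(c)=\E\tilde\psi(\ip c{z_j})$ and start from $c=0$. At each step, estimate $\nabla F(c)$ by a sample mean $\hat g$. Hoeffding's inequality in each coordinate gives $\|\hat g-\nabla F(c)\|\le\omega$ from $O(s\omega^{-2}\log(s/(\omega\zeta)))$ samples. Move to $(1-\gamma)c-\gamma\hat g/\|\hat g\|$, with $0/0=0$. The vector $-\hat g/\|\hat g\|$ minimizes the linearization over the unit ball to within $2\omega$, so the same recursion applies. Columns are symmetric.
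\end{proof}

\section*{Proposition~\ref{pr:search}}
\begin{proof}
Fix $\tau\in\cT$ and a sample, and write $x=X_{ij}$.

Suppose that $\theta\ell(x)\le\phi(\tau/\lambda)$. Take $u,u'\in[-1,1]$ with $\eta=|u-u'|\in(0,1]$. By Lemma~\ref{lem:perturb} and regularity,
\[
|\ell(x+\tau u')-\ell(x+\tau u)|\le\eta\big(\theta\ell(x+\tau u)+\phi(\tau)\big)\le\eta\big(2\theta\ell(x)+2\phi(\tau)\big)\le\eta G_\tau .
\]
So $\psi$ is convex, $1$-Lipschitz and bounded by $1$ on $[-1,1]$, as steps 4 and 5 require.

Suppose instead that $\theta\ell(x)>\phi(\tau/\lambda)$. Then Lemma~\ref{lem:perturb} with $\eta=\lambda$ gives $|\ell(x+\tau u)-\ell(x)|\le2\lambda\theta\ell(x)$ for $|u|\le1$. Taking expectations over both cases,
\begin{equation}\label{eq:surrogate}
|g(\tau H)-g(0)-G_\tau\Psi_\tau(H)|\le2\lambda\theta g(0)\qquad\text{for all }H\in\cB .
\end{equation}
Let $v_\tau=G_\tau\hat\Psi_\tau+2\lambda\phi(\tau)$, and note that $G_\tau\xi=\lambda\phi(\tau)$. For $H\in\tau\cB$, inequality \eqref{eq:surrogate} and the accuracy of steps 4 and 5 give
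\begin{align*}
g(\hat H)-g(0)+\lambda\phi(\hat\tau)&\le v_{\hat\tau}+2\lambda\theta g(0),\\
v_{\hat\tau}\le v_\tau&\le g(H)-g(0)+2\lambda\theta g(0)+4\lambda\phi(\tau).
\end{align*}
By regularity, $g(0)\le2g(H)+\phi(\tau)$. Hence $g(\hat H)+\lambda\phi(\hat\tau)\le(1+8\lambda\theta)g(H)+8\lambda\phi(\tau)$. A general $\tau\in[\tau_{\min},\tau_{\max}]$ can be rounded up to $\cT$, which multiplies $\phi(\tau)$ by at most $2^p$.
\end{proof}

\section*{Proposition~\ref{pr:skeleton}}

\begin{lemma}\label{lem:solve}
If $\|w^*\|\le1/2$ and $w=\mathrm{Solve}(B,b)$, then $\|B(w^*-w)\|\le3\|Bw^*-b\|$.
\end{lemma}
\begin{proof}
Let $e=\|Bw^*-b\|$. It suffices to show $\|Bw-b\|\le2e$. If $L=\rank(B)$, then $w$ is a least-squares solution and this is clear. Otherwise the sum $w^+$ of the first $L+1$ terms has norm greater than $1$. Let $\Pi$ project onto $v_1,\dots,v_{L+1}$. The projection of $b-Bw^*$ onto $u_1,\dots,u_{L+1}$ is $B(w^+-\Pi w^*)$, so $e\ge\sigma_{L+1}/2$. The residual $b-Bw$ is the component of $b$ orthogonal to $u_1,\dots,u_L$. Its norm is at most $e+\sigma_{L+1}\|w^*\|\le2e$.
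\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:skeleton}]
Let $D=Z-M$. Clipping gives $\|D\|_\infty\le2R$ and $\Phi(D)\le\Phi(X_{t-1}-M)$. Set
\[
e_0=\|D_{I,J}\|_F,\qquad e_i=\|D_{i,J}\|,\qquad e'_j=\|D_{I,j}\|,
\]
and define $a_i=\max(\tau_{\min},5(e_0+e_i))$ and $b_j=\max(\tau_{\min},5(e_0+e'_j))$. These lie in $[\tau_{\min},20sR]$.

The quantity $e_0+e_i$ is at most a sum of $s^2+s\le2s^2$ absolute entries of $D$. When $i$ is uniform, each of these entries has a uniformly distributed position. By Jensen's inequality, $\E\avg_i\phi(5(e_0+e_i))\le(10s^2)^p\Phi(D)$. The same holds for columns, and $\phi(\tau_{\min})\le\delta\phi(R)$. This proves the bound on $\E\Delta(a,b)$.

Write $M=U\Sigma V^\top$. By matrix Chernoff, with probability at least $1-2re^{-s/(8\mu r)}$, the least eigenvalues of $U_{I,:}^\top U_{I,:}$ and $V_{J,:}^\top V_{J,:}$ are at least $s/(2m)$ and $s/(2n)$. Then $U_{i,:}=w_i^{*\top}U_{I,:}$ and $V_{j,:}=z_j^{*\top}V_{J,:}$ for vectors of squared norm at most $2\mu r/s\le1/4$. (If $M=0$, take these vectors to be zero.) It follows that
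\[
M_{i,J}=w_i^{*\top}M_{I,J},\qquad M_{I,j}=M_{I,J}z_j^*,\qquad M_{ij}=w_i^{*\top}M_{I,J}z_j^* .
\]
Since $K=M_{I,J}+D_{I,J}$, we get $\|K^\top w_i^*-Z_{i,J}^\top\|\le e_0+e_i$, and similarly for columns. Put
\[
\bar w_i=w_i^*-w_i,\qquad \bar z_j=z_j^*-z_j,\qquad c_i=K^\top\bar w_i,\qquad d_j=K\bar z_j .
\]
Lemma~\ref{lem:solve} gives $\|c_i\|\le3(e_0+e_i)$ and $\|d_j\|\le3(e_0+e'_j)$. Expanding $M_{ij}=w_i^{*\top}(K-D_{I,J})z_j^*$,
\[
M_{ij}-X^{(1)}_{ij}=\ip{c_i}{z_j}+\ip{w_i}{d_j}+\bar w_i^\top K\bar z_j-w_i^{*\top}D_{I,J}z_j^* .
\]
Let $K=U_K\Sigma_KV_K^\top$ be an SVD. The last two terms equal $\ip{x_i}{y_j}$, where
\[
x_i=\big(\Sigma_K^{1/2}U_K^\top\bar w_i,\ \sqrt{e_0}\,w_i^*\big),\qquad
y_j=\big(\Sigma_K^{1/2}V_K^\top\bar z_j,\ -D_{I,J}z_j^*/\sqrt{e_0}\big),
\]
and the second blocks are omitted if $e_0=0$. By Cauchy--Schwarz,
\[
\|\Sigma_K^{1/2}U_K^\top\bar w_i\|^2\le\|\bar w_i\|\,\|K^\top\bar w_i\|\le\tfrac32\|c_i\| .
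\]
So $\|x_i\|^2\le\frac92(e_0+e_i)+\frac14e_0\le a_i$. In the same way, $\|y_j\|^2\le b_j$.
\end{proof}

\section*{Proposition~\ref{pr:refit}}
\begin{proof}
Take $c_i,d_j,x_i,y_j$ from Definition~\ref{def:reach}. Write $X'_{ij}=X_{ij}+\ip{\hat c_i}{z_j}$ with $\|\hat c_i\|\le\hat\tau_i$, where $\hat\tau_i$ is the scale selected in row $i$. Define
\[
P_{ij}=X_{ij}+\ip{c_i}{z_j},\qquad Q_{ij}=X'_{ij}+\ip{w_i}{d_j}.
\]
We compare $Y$, $P$, $X'$ and $Q$ in turn on row $i$.

First, $|P_{ij}-Y_{ij}|\le b_j+\sqrt{a_ib_j}\le\lambda a_i+2b_j/\lambda$. Lemma~\ref{lem:perturb} with $\eta=\lambda$ gives
\begin{align*}
f_i(P)&\le(1+\lambda\theta)f_i(Y)+\lambda\avg_j\phi(a_i+2b_j/\lambda^2)\\
&\le(1+\lambda\theta)f_i(Y)+C\lambda\phi(a_i)+C\lambda^{1-2p}\Delta .
\end{align*}
Second, Proposition~\ref{pr:search} with $\tau=a_i$ gives
\[
f_i(X')+\lambda\phi(\hat\tau_i)\le(1+8\lambda\theta)f_i(P)+C\lambda\phi(a_i).
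\]
Third, $|Q_{ij}-X'_{ij}|\le b_j$, so Lemma~\ref{lem:perturb} gives $f_i(Q)\le(1+\lambda\theta)f_i(X')+\lambda^{1-p}\Delta$. Combining the three bounds, for some constant $C_1$,
\begin{equation}\label{eq:row}
f_i(Q)+\lambda\phi(\hat\tau_i)\le(1+C\lambda\theta)f_i(Y)+C\lambda\phi(a_i)+C_1\lambda^{1-2p}\Delta .
\end{equation}

Define $h_0>0$ by $\phi(h_0)=C_1\lambda^{-2p}\Delta$, and call row $i$ \emph{heavy} if $\max(a_i,\hat\tau_i)>h_0$. In a heavy row, the last term of \eqref{eq:row} is $\lambda\phi(h_0)\le\lambda\phi(a_i)+\lambda\phi(\hat\tau_i)$. Hence
\[
f_i(Q)\le(1+C\lambda\theta)f_i(Y)+C\lambda\phi(a_i).
\]
Let $Y'$ agree with $Q$ on the heavy rows and with $Y$ on the others. Averaging over $i$ gives the bound on $f(Y')$.

It remains to reach $Y'$ from $X'$. Keep $d_j$ and $y_j$. In a heavy row, replace both $c_i$ and $x_i$ by zero. In any other row, keep $x_i$ and replace $c_i$ by $c_i-\hat c_i$, which has norm at most $2h_0$. So we can take $h=2h_0$.
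\end{proof}

\section*{Theorem~\ref{thm:round}}
\begin{proof}
Condition on $X_{t-1}$. Take $a,b$ from Proposition~\ref{pr:skeleton}, and let $\Delta=\Delta(a,b)$. Call the iteration \emph{good} if $M$ is $(a,b)$-reachable from $X^{(1)}$ and all calls to Search succeed.

\emph{A good iteration.}
Proposition~\ref{pr:refit} gives a matrix $Y'$ that is $(h\mathbf1,b)$-reachable from $X^{(2)}$, with
\[
\Delta(h\mathbf1,b)\le C\lambda_1^{-2p}\Delta,\qquad f(Y')\le(1+C\l_1\theta)f(M)+C\lambda_1\Delta .
\]
Apply it again, to the columns. Since $\lambda_2\lambda_1^{-2p}=\lambda_1$ and $(\lambda_1\lambda_2)^{-2p}=\lambda_1/\lambda_3$, we obtain $Y''$ that is $(h\mathbf1,h'\mathbf1)$-reachable from $X^{(3)}$, with
\[
\phi(h')\le C(\lambda_1/\lambda_3)\Delta,\qquad f(Y'')\le(1+C\lambda_1\theta)f(M)+C\lambda_1\Delta .
\]
Let $\bar h=\max(h,h',\tau_{\min})$ and $\tau=3\bar h$. As $\phi(\tau_{\min})\le\Delta$, we have $\phi(\tau)\le C(\lambda_1/\lambda_3)\Delta$. The entry $Y''_{ij}-X^{(3)}_{ij}$ is the inner product of
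\[
\big(c_i/\sqrt{\bar h},\ \sqrt{\bar h}\,w_i,\ x_i\big)\quad\text{and}\quad\big(\sqrt{\bar h}\,z_j,\ d_j/\sqrt{\bar h},\ y_j\big),
\]
and both vectors have squared norm at most $\tau$. Thus $Y''-X^{(3)}\in\tau\cB_{\max}$. Moreover $\Delta\le2\phi(20sR)$, so convexity of $\phi$ gives $\tau\le CsR/\lambda_3$. We choose $C_0\ge20$ at least as large as this constant, so that $\tau\le\tau_{\max}$. Proposition~\ref{pr:search} now gives $f(X_t)\le(1+8\lambda_3\theta)f(Y'')+C\lambda_3\phi(\tau)$, and therefore
\[
f(X_t)-f(M)\le C\lambda_1\big(\theta f(M)+\Delta\big).
\]
Recall that $\lambda_1=c\eps s^{-2p}$. By Proposition~\ref{pr:skeleton}, for small enough $c$ the right side has expectation at most
\begin{equation}\label{eq:good}
\eps\,\Phi(X_{t-1}-M)+\tfrac12\eps\theta f(M)+\tfrac12\delta\phi(R).
\end{equation}

\emph{The remaining event.}
We have $1/\zeta\le(Cs/\eps)^C/\delta$, and none of the constants so far depends on $A$. Let $y=2\mu r/(\eps\delta)\ge8$. Then $s/\eps\le2Ay^2$ and $2re^{-s/(8\mu r)}\le y^{1-A/8}$. The latter is at most $\zeta/2$ for a large enough constant $A$. Together with Section~\ref{sec:time}, this shows that the iteration is good with probability at least $1-\zeta$.

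In all cases $\|X^{(1)}\|_\infty\le\|K\|\le sR$, and each of the three corrections has entries at most $\tau_{\max}$ in magnitude. So $\|X_t-M\|_\infty\le5\tau_{\max}$, and regularity gives
\[
f(X_t)-f(M)\le\theta f(M)+(5\tau_{\max}/R)^p\phi(R).
\]
Multiplied by $\zeta$, this is at most $\frac12\eps\theta f(M)+\frac12\delta\phi(R)$. Adding \eqref{eq:good} proves the Theorem.
\end{proof}

\section*{Theorem~\ref{thm:linear}}
\begin{proof}
Let $e_t=\E[f(X_t)-f(M)]_+$ and $b=\frac\eps2(\nu+\theta f(M))+\delta\phi(R)$. Since $\Phi(X_0-M)\le\phi(R)$, Theorem~\ref{thm:round} gives $e_1\le\phi(R)/2+b$. By \eqref{eq:growth}, $\alpha\,\E\Phi(X_t-M)\le e_t+\nu$. So Theorem~\ref{thm:round} also gives $e_{t+1}\le e_t/2+b$. By induction, $e_T\le2^{-T}\phi(R)+2b$.
\end{proof}

\section*{Corollary~\ref{cor:relative}}
\begin{proof}
Let $\kappa'=2^{p-1}\kappa$ and $\phi(t)=\rho(\kappa't)$. Comparability gives $\ell(x+t)\le\kappa'(\ell(x)+\rho(t))$. By convexity and nonnegativity,
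\[
\ell(x+t)-\ell(x)\le\ell(x+\kappa't)/\kappa'\le\ell(x)+\phi(t),
\]
so the losses are $(\phi,1)$-regular. For any $x,x'$, we also have $\phi(x-x')\le(\kappa')^p2^{p-1}(\ell(x)+\ell(x'))$. Taking expectations gives \eqref{eq:growth} for every $M$, with $1/\alpha=(\kappa')^p2^{p-1}$ and $\nu=2f(M)$.

With $T=\lceil\log_2(1/\delta)\rceil$, Theorem~\ref{thm:linear} gives the bound $3\eps f(M)+3(\kappa')^p\delta\rho(R)$. Divide $\eps$ and $\delta$ by the corresponding constants. The rank, sample and time bounds follow from Section~\ref{sec:time}.
\end{proof}

\section*{Theorem~\ref{thm:lip}}
\begin{proof}
We may assume $\nu>0$. The estimator does not depend on $\nu$, so the case $\nu=0$ follows by letting $\nu$ decrease to zero. Let $k=\mu r$, $\beta=\eps\alpha=\lambda k$, $|D|_1=\avg_{ij}|D_{ij}|$ and $|D|_*=\|D\|_*/\sqrt{mn}$. With $M=U\Sigma V^\top$, define
\[
D^\perp=(\mathrm{Id}-UU^\top)D(\mathrm{Id}-VV^\top),\qquad\mathcal PD=D-D^\perp,\qquad|D|_\natural=\beta|D|_1+\lambda|D^\perp|_* .
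\]
The subgradient inequality for the nuclear norm gives $\|M+D\|_*\ge\|M\|_*+\ip{UV^\top}{D}+\|D^\perp\|_*$. Since $\|UV^\top\|_\infty\le k/\sqrt{mn}$,
\begin{equation}\label{eq:subgrad}
\lambda\big(|M|_*-|M+D|_*\big)\le\beta|D|_1-\lambda|D^\perp|_*=2\beta|D|_1-|D|_\natural .
\end{equation}

\emph{Uniform deviation.}
Let $\mathrm{dev}(D)=(f-\hat f)(M+D)-(f-\hat f)(M)$, and let $S(b)\ge0$ be its supremum over $|D|_\natural\le b$. Let $\Xi=N^{-1}\sum_l\sigma_lE_{i_lj_l}$, where $(i_l,j_l)$ are the sampled positions and the $\sigma_l$ are independent uniform signs. The losses are $1$-Lipschitz, so symmetrization and contraction \cite{lt} give $\E S(b)\le2\,\E\sup_{|D|_\natural\le b}\ip\Xi D$. Moreover,
\[
\ip\Xi D\le mn\|\mathcal P\Xi\|_\infty|D|_1+\sqrt{mn}\,\|\Xi\|\,|D^\perp|_* .
\]
Incoherence gives $\|\mathcal PE_{ij}\|_F^2\le k/m+k/n$. So each entry of $mn\,\mathcal P\Xi$ is a mean of $N$ independent centered variables whose magnitude and variance are at most $2kn$. The scalar and matrix Bernstein inequalities give
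\[
\E\,mn\|\mathcal P\Xi\|_\infty\le C\sqrt{kn\log n/N},\qquad\E\sqrt{mn}\,\|\Xi\|\le C\sqrt{n\log n/N}.
\]
Consider the radii $\eps\nu,2\eps\nu,4\eps\nu,\dots$, up to the first one, $\bar b$, that is at least $4\nu$. There are $L=O(\log(1/\eps))$ of them. By the choice of $N$, $\E S(b)\le b/(40L)$. By Markov's inequality, with probability at least $0.9$ we have $S(b)\le b/4$ at all these radii. Then
\begin{equation}\label{eq:dev}
\mathrm{dev}(D)\le\tfrac12|D|_\natural+\eps\nu\qquad\text{whenever }|D|_\natural\le\bar b .
\end{equation}

\emph{Localization.}
Let $M+D$ be a point on the segment from $M$ to $\hat X$ with $|D|_\natural\le\bar b$, and let $e=f(M+D)-f(M)$. By convexity, its objective in \eqref{eq:convex} is at most that of $M$. So \eqref{eq:subgrad} and \eqref{eq:dev} give $e\le2\beta|D|_1-\frac12|D|_\natural+\eps\nu$. By \eqref{eq:growth}, $\beta|D|_1\le\eps(e+\nu)$, and hence
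\begin{equation}\label{eq:local}
(1-2\eps)e+\tfrac12|D|_\natural\le3\eps\nu .
\end{equation}
As $e\ge-\nu$, this forces $|D|_\natural\le2(1+\eps)\nu<\bar b$. The segment therefore never reaches radius $\bar b$, and \eqref{eq:local} holds for $D=\hat X-M$. Dividing by $1-2\eps\ge1/2$,
\[
f(\hat X)-f(M)+\tfrac12\lambda|D^\perp|_*\le6\eps\nu .
\]

\emph{Truncation.}
The matrix $\hat X-D^\perp=\mathcal P\hat X$ has rank at most $2r$. The best approximation of $D^\perp$ of rank $q=\lceil4/\lambda^2\rceil$ has Frobenius error at most $\|D^\perp\|_*/\sqrt q$. Therefore
\[
f(X')-f(\hat X)\le|X'-\hat X|_1\le\|X'-\hat X\|_F/\sqrt{mn}\le\tfrac12\lambda|D^\perp|_* ,
\]
which proves the first claim. For the absolute loss, \eqref{eq:growth} holds with $\alpha=1$ and $\nu=2f(M)$.
\end{proof}

\section*{Theorem~\ref{thm:dichotomy}}
\begin{proof}
Suppose that $\rho$ is doubling. It is positive away from $0$, since otherwise it would vanish identically, and $K_0\ge2$ by convexity. For $t>0$, its right derivative satisfies $t\rho'(t)\le\rho(2t)-\rho(t)\le(K_0-1)\rho(t)$. Integrating shows that $\rho$ is a gauge of order $K_0-1$. Apply Corollary~\ref{cor:relative} with $\eps/10$ and $\delta/10$, and then Markov's inequality.

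Suppose that $\rho$ is not doubling. Choose $R>0$ with $\rho(2R)>2Bn^2\rho(R)$. Draw a uniform position $(i,j)$ and a uniform sign $\sigma$. Let $O=2\sigma RE_{ij}$, and let $M$ have all entries equal to $\sigma R$. Then $M\in\cM$ with $r=\mu=1$, and $f(M)=\rho(R)$.

Fix the algorithm's random bits. Until it reads $(i,j)$, it behaves as it does on the zero matrix. So with probability at least $1/2$ it never reads $(i,j)$, and its output does not depend on $\sigma$. In that case $|X_{ij}-O_{ij}|\ge2R$ for at least one of the two signs. Thus, with probability at least $1/4$,
\[
f(X)\ge\rho(2R)/n^2>B(f(M)+\rho(R)).
\]
By averaging, some fixed $(i,j,\sigma)$ has the same failure probability.
\end{proof}

\section*{Proposition~\ref{pr:exponent}}
\begin{proof}
Let $t=8\eps$ and $\pi=2t^{p-1}$, with $\eps$ so small that $\pi\le1/2$. Give each row an independent uniform sign $\sigma_i$. A sample in row $i$ has center $o=\sigma_i$ with probability $\pi$, and $o=0$ otherwise. The matrix $M_{ij}=t\sigma_i$ is in $\cM$, and $f(M)\le t^p+\pi(1-t)=\pi(1-t/2)$. As $\eps^p\le\pi t/8$, the guarantee implies $\E f(X)\le\pi(1-t/4)$.

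Call a row \emph{revealed} if one of its samples has a nonzero center. Given the data, the sign of an unrevealed row is uniform. By convexity, every prediction in such a row has conditional expected loss at least $\pi$. In any row, a prediction $x$ has risk at least
\[
\tfrac12|x|^p+\pi(1-p|x|)\ge\pi-C\pi^{p/(p-1)}\ge\pi(1-Ct).
\]
With $N$ samples, the expected fraction of revealed rows is at most $N\pi/n$. Hence $\E f(X)\ge\pi(1-CtN\pi/n)$. Comparing the two bounds gives $N\ge n/(4C\pi)=\Omega(n\eps^{1-p})$.
\end{proof}

\end{document}
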